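# Over Minor-Free Graphs, First-Order ACR-GNN Classifiers Are $C^2$ up to Boundedly Many Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló et al. (2020) asked whether every first-order (FO) node classifier expressible by an aggregate-combine-readout graph neural network (ACR-GNN) is definable in the counting logic $C^2$. Hauke and Wałęga (2025) refuted this. Their undirected counterexample consists of subdivided cliques, and it leaves open how far beyond $C^2$ these networks reach on other graphs.

We prove that, once any minor is excluded, the excess is confined to boundedly many nodes. Let $RC^2$ extend $C^2$ with names for *rare* nodes, whose number is bounded independently of the graph. If an FO classifier is expressed by an ACR-GNN on all finite undirected graphs, then over every proper minor-closed class it is equivalent to an $RC^2$ formula. This conclusion fails over the class of all graphs. For FO classifiers expressible in infinitary $C^2$, or by recurrent ACR-GNNs, it holds over a minor-closed class exactly when the class has bounded treewidth.

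## 1 Introduction

*Graph neural networks* (GNNs) classify nodes by repeatedly passing messages along edges (Gilmer et al. 2017). Which graphs they can tell apart is well understood. The answer is given by the Weisfeiler–Leman (WL) algorithm (Morris et al. 2019; Xu et al. 2019), or equivalently by $C^2$, the two-variable fragment of FO with counting quantifiers (Cai, Fürer, and Immerman 1992).

A finer question is which classifiers a single network can compute on graphs of all sizes. Barceló et al. (2020) showed that:

1. without global readout, the expressible FO classifiers are those of graded modal logic;
2. with global readout, all $C^2$ classifiers are expressible.

Hauke and Wałęga (2025) disproved the converse of the second result, by observing that unbounded counting lets an ACR-GNN recognise linear orders. Published upper bounds within FO remove this ability. Cuenca Grau, Feng, and Wałęga (2026) bound both aggregation and readout. Funk and Kojelis (2026) bound either the aggregation or the degree, and leave the general case open.

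**The Open Problem.** How much of the expected correspondence with $C^2$ survives for unrestricted ACR-GNNs on undirected graphs of unbounded degree? The encoded linear orders of Hauke and Wałęga contain arbitrarily large clique minors, and their network identifies unboundedly many nodes by degree. We ask whether an FO classifier can exploit such identifiers without large clique minors.

**Contributions.** We show that it cannot. Informally, a node is rare if only boundedly many nodes have a neighbourhood like its own. The logic $RC^2$ is $C^2$ with names for rare nodes. For every minor-closed class $\mathcal C$ we prove the following.

- Every FO classifier expressible by an ACR-GNN is equivalent over $\mathcal C$ to an $RC^2$ formula **if and only if $\mathcal C$ is not the class of all graphs** (Corollary 13).
- Every FO classifier expressible in infinitary $C^2$ is equivalent over $\mathcal C$ to an $RC^2$ formula **if and only if $\mathcal C$ has bounded treewidth** (Corollary 16).

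Here "expressible" means expressible on all finite undirected graphs, as in the original question. The positive statements are upper bounds, and we do not claim that every $RC^2$ formula is expressible by a GNN.

The proofs transform a graph by alternating changes invisible to FO with changes invisible to WL. Section 3 shows that it suffices to reach a graph with many copies of one finite piece, which we call a reservoir. Sections 4 and 5 construct reservoirs, and Section 6 treats infinitary logic.

We build on several earlier ideas:

- Covers of large girth come from the modal characterisation theorems of Otto (2004).
- Recovering preservation theorems on minor-closed classes follows the programme of Atserias, Dawar, and Kolaitis (2006).
- Protrusion replacement comes from kernelisation (Bodlaender et al. 2016).
- Building finite graphs from balance equations appears in Bowen (2003) and Pratt-Hartmann (2005).
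- Bounded WL colours and gadgetisation are adapted from Hauke and Wałęga.

## 2 Preliminaries

**Graphs.** Graphs are simple, undirected, and node-labelled from a finite alphabet. Classifiers are evaluated on finite graphs. Infinite graphs and alphabets occur only in proofs. A class of graphs places no restriction on labels. The *$\rho$-ball* of a node is the subgraph induced by the nodes within distance $\rho$ of it.

A minor-closed class is *proper* if it excludes some clique $K_h$, and hence also $K_{h,h}$. It has *bounded local treewidth* if the treewidth of $\rho$-balls is bounded in terms of $\rho$. This is equivalent to excluding an apex graph (Eppstein 2000).

For a set $P$ of nodes, $G/P$ is obtained by deleting $P$ and adding the set $N(v)\cap P$ to the label of each remaining node $v$. If this set is empty, we regard the label as unchanged. Otherwise $v$ is *attached* to $P$. A *patch over $P$* is a finite graph $Z$ with such labels, and $G+Z$ results from adding $Z$ to $G$ and joining it to $P$ as its labels prescribe.

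Two graphs are equivalent *over $P$*, in a given sense, if they induce the same graph on $P$ and become equivalent after applying $/P$. For the relations $\sim_L$ and $\equiv_n$ below, this implies equivalence of the graphs themselves, even with the nodes of $P$ individually labelled.

**GNN Node Classifiers.** An ACR-GNN has a fixed number of layers. Each layer updates a node's vector by an arbitrary function of that vector, the multiset of its neighbours' vectors, and the multiset of all vectors.

For $c\in\mathbb N\cup\{\infty\}$, the *$(\ell,c)$-colour* of a node with label $\lambda(v)$ is given by
$$\chi^0_c(v)=\lambda(v),\qquad \chi^{\ell+1}_c(v)=\bigl(\chi^\ell_c(v),\ \{\!\{\chi^\ell_c(u):u\in N(v)\}\!\}^c\bigr),$$
where the superscript $c$ caps multiplicities at $c$. We write $G\sim_L H$ if the graphs have the same multiset of $(L,\infty)$-colours. A classifier is *$L$-invariant* if it agrees on nodes of equal $(L,\infty)$-colour in $\sim_L$-equivalent graphs. For $L=\infty$, equality of colours is required at every depth.

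We use three standard facts.

- ACR-GNNs express exactly the classifiers that are $L$-invariant for some finite $L$.
- Infinitary $C^2$ expresses exactly the $\infty$-invariant classifiers.
- Recurrent ACR-GNNs express only $\infty$-invariant classifiers, and express all computable ones (Rosenbluth and Grohe 2025).

**Logical Node Classifiers.** We write $\equiv_n$ when Duplicator wins the $n$-round Ehrenfeucht–Fraïssé game. The *$n$-type* of $v$ is the $\equiv_n$-class of its $2^n$-ball, with $v$ distinguished.

**Definition 1.** A node is *$j$-rare* if, for some $i\le j$, at most $j$ nodes have its $i$-type. The logic $RC^2$ consists of Boolean combinations of formulas
$$\exists z_1\dots\exists z_m\Bigl(\bigwedge_{i=1}^m z_i\text{ is }j_i\text{-rare}\ \wedge\ \psi(x,z_1,\dots,z_m)\Bigr),$$
where $m\ge0$ and $\psi$ is a $C^2$ formula using the $z_i$ as constants.

Thus $C^2\subseteq RC^2\subseteq\mathrm{FO}$. The number of $j$-rare nodes is bounded in terms of $j$ and the alphabet.

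**Limit Graphs.** Fix a non-principal ultrafilter on $\mathbb N$. A *limit graph* (of a class $\mathcal C$) is an ultraproduct of finite graphs (from $\mathcal C$) over a common finite alphabet. *Internal* objects are ultraproducts of objects in the factors. Finite constructions, and the relations $\sim_L$, apply factor by factor. We write $G+\infty Z$ for adding an infinite internal family of copies of $Z$. We use Łoś's theorem and countable saturation freely (Hodges 1993).

Distances and components always refer to ordinary finite paths. A colour or type is *spread* if it occurs in infinitely many components. By saturation, the following are equivalent for a definable property in a limit graph:

- it is spread;
- for every $m$, it holds at $m$ nodes of pairwise distance above $m$;
- it holds on an infinite internal set of nodes in distinct components.

Whatever is spread in $G$ remains spread in $G/P$ for finite $P$, since only finitely many components change.

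## 3 WL Colours and Reservoirs

In this section we reduce definability in $RC^2$ to the existence of reservoirs. Proofs of the lemmas are in the appendix.

When $\ell$ and $c$ are fixed, we speak simply of colours. The *profile* of a node is its colour together with the multiset of its neighbours' colours, capped at $c+1$. It is determined by the node's $(\ell+1,c+1)$-colour.

**Lemma 2.**

(a) *Assign a colour $f(v)$ to each node $v$ of a graph. Suppose that, for each $v$, some node $v^*$ of some graph has the label of $v$ and colour $f(v)$, and that the colours on $N(v^*)$ and the values of $f$ on $N(v)$ form the same multiset when capped at $c$. Then $f(v)$ is the colour of $v$. Here $c=\infty$ is allowed.*

(b) *Let $c>n$ and $\rho\le\ell$. If the $\rho$-ball of $v$ is a tree, then its $\equiv_n$-class, with nodes also labelled by depth, is determined by the colour of $v$. After removing the branch through a neighbour $u$, the class is determined by the colours of $u$ and $v$.*

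(c) *Every finite multigraph $Z$ has simple covers $\widehat Z$ of arbitrarily large girth, each $a$-fold for some finite $a$. Covers preserve colours. Hence exchanging $a$ copies of a patch $Z$ for $\widehat Z$ preserves $\sim_\infty$.*

The next lemma closes up a fragment of a graph using only prescribed colours.

**Lemma 3.** *Let $A$ and $Y$ be finite graphs, and let $U$ be a set of nodes of $A$ whose profiles occur in $Y$. Then some finite graph $Z$, all of whose colours occur in $Y$, contains $A[U]$ as an induced subgraph. Every node of $U$ has the same colour, and the same uncapped multiset of neighbour colours, in $Z$ as in $A$. In particular, balls of $A$ contained in $U$ remain balls in $Z$.*

**Lemma 4.** *Let $A,A'$ be graphs over any alphabet, with node sets $K,K'$. Suppose that:*

- *the $2^n$-neighbourhoods of $K$ and $K'$, labelled by distance to these sets, are $\equiv_n$-equivalent;*
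- *every $n$-type occurring in $A$ outside $K$, or in $A'$ outside $K'$, occurs in both graphs in infinitely many components disjoint from these sets.*

*Then $A\equiv_n A'$. In addition:*

(a) *if $K=K'=\emptyset$, then $(A,u)\equiv_{n-1}(A',u')$ whenever $u,u'$ have the same $n$-type;*

(b) *over a finite alphabet, adding to any graph components whose $n$-types are already spread in it preserves $\equiv_n$.*

**Definition 5.** Let $\approx_{n,L}$ be the equivalence on limit graphs generated by $\equiv_n$ and $\sim_L$. A *reservoir* of $H$ is a finite set $P$ together with a patch $Y$ over $P$, such that $H/P$ contains infinitely many disjoint copies of $Y$, each a union of components.

A class *has $L$-reservoirs* if, for each of its limit graphs $G$ and all finite $n,\ell,c$, some $H\approx_{n,L}G$ has a reservoir $(P,Y)$ in which $Y$ contains every $(\ell,c)$-colour spread in $G$.

The graph $H$ need not be a limit graph of the class. The next lemma explains the role of rare nodes: removing them makes all colours spread.

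**Lemma 6.** *Let $G$ be a limit graph of a proper minor-closed class, and let $M$ consist of the nodes that are $j$-rare for some $j$. Every component $C$ of $G-M$ has a finite set $B$ of neighbours in $M$, called its base. For all finite $\ell,c$, the colours of the nodes of $C$ in $G/B$ are spread in $G/B$.*

**Theorem 7.** *Let $\mathcal C$ be a proper minor-closed class and $\varphi(x)$ an $L_0$-invariant FO classifier. Suppose that either $L_0$ is finite and $\mathcal C$ has $L$-reservoirs for all finite $L$, or $L_0=\infty$ and $\mathcal C$ has $\infty$-reservoirs. Then $\varphi$ is equivalent over $\mathcal C$ to an $RC^2$ formula.*

*Proof.* Suppose not, and enumerate $RC^2$. For each $i$, two pointed graphs from $\mathcal C$ agree on the first $i$ formulas and disagree on $\varphi$. Their ultraproducts $(G,v)$ and $(G',v')$ agree on $RC^2$ and disagree on $\varphi$.

*Matching the rare nodes.* Let $M_j,M'_j$ be their finite sets of $j$-rare nodes. These have equal size. For any finite set of $C^2$ formulas with constants from $M_j$, some bijection $M_j\to M'_j$ respects the sets $M_i$, $i\le j$, and preserves the truth of these formulas at $v,v'$. König's lemma gives one bijection between the unions that preserves all such formulas. Identify the unions, and call the result $M$.

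The *full colour* of a node outside $M$ is the family of its $(\ell,c)$-colours after applying $/Q$, for all finite $Q\subseteq M$ and finite $\ell,c$. By saturation, $G$ and $G'$ realise the same full colours. Also, either $v=v'\in M$, or $v$ and $v'$ have the same full colour.

In any graph containing $M$, a node $u$ with the full colour of a node $u_0\in G-M$ has the same base $B$ as $u_0$. Indeed, for each $s\in M\setminus B$, the colours over $B\cup\{s\}$ show that no path avoiding $B$ leads from $u$ to $s$. The colours over $B$ show that the component of $u$ is adjacent to every node of $B$.

*Good kinds.* Let $n$ exceed the quantifier depth of $\varphi$. The *kind* of a node is its $n$-type together with its $(2^n,n+1)$-colour. A kind with labels over a finite $B\subseteq M$ is *good* if the following holds for all finite $\ell,c$: some finite graph has a node of this kind whose $2^n$-ball contains only nodes with $(\ell,c)$-colours spread in both $G/B$ and $G'/B$.

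*Adding all good kinds.* Fix $i$ and put $L=\max(i,L_0)$. Choose $N\ge\max(i,n)$ above the depths of the formulas describing $(\ell,c)$-colours in $G/Q$, for $\ell,c\le i$ and $Q\subseteq M_i$. Along a chain of $\equiv_N$ and $\sim_L$ steps over $M_i$, we can follow any node, in either direction, preserving these formulas and $\varphi$. Nodes of $M_i$ stay fixed.

Work with $(2^N,N+1)$-colours. The hypothesis, applied to $G/M_i$ with both colour parameters increased by one, gives $H_i\approx_{N,L}G$ over $M_i$ and a reservoir $(P,Y)$ of $H_i/M_i$ containing every profile spread in $G/M_i$. For each of the finitely many good kinds over subsets of $M_i$, Lemma 3 gives a patch $Z$ with colours in $Y$ and a node $z$ of that kind. We take three further steps.

1. Exchange infinitely many copies of $Y$ for covers of large girth.
2. Add infinitely many copies of a large-girth cover $\widehat Z$ of each $Z$. This preserves $\equiv_N$, by Lemmas 2(b) and 4(b).
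3. Exchange half of these covers for copies of $Z$.

Call the result $H_i$ again. The copies of $z$ have pairwise distance above $i$ in $H_i/M_i$, because their colour does not mention $P$. A lift $\widehat z$ of $z$ has the same colours as $z$ at every depth, so it agrees with $z$ on $\varphi$. Its $2^n$-ball in $H_i/M_i$ is a tree.

*Comparing the results.* Let $(G^*,v^*)$ be the ultraproduct of the $H_i$, pointed at the nodes obtained by following $v$. It induces the same graph on $M$ as $G$. The node $v^*$ agrees with $v$ on $\varphi$, and either equals $v\in M$ or has its full colour. Every good kind is spread in $G^*/M$.

Conversely, each finite part of the full colour of a node $u\in G^*-M$ occurs in $G$. By saturation, the full colour occurs in $G$, and hence in $G'$. So $u$ has a finite base $B$. Applying the same argument and Lemma 6 to each node in its component shows that all colours there are spread in $G/B$ and $G'/B$. Every sentence true in $G^*/B$ has a finite model, so the kind of $u$ is good.

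Construct $(G'^*,v'^*)$ in the same way. Lemma 4 applies with empty $K,K'$ to any two of $G^*/M$ and $G'^*/M$, equal or not. If $v\in M$, it already shows that $v^*$ and $v'^*$ agree on $\varphi$.

Otherwise, by Lemma 4(a), $v^*$ agrees on $\varphi$ with the added nodes $z$ of its kind, and thus with a lift $\widehat z$. Likewise $v'^*$ agrees with a lift $\widehat z'$. The two lifts have tree balls and equal $(2^n,n+1)$-colours. By Lemmas 2(b) and 4(a), they agree on $\varphi$. In both cases we have a contradiction. ∎

## 4 Logical Expressiveness Over Apex-Minor-Free Graphs

In this section we construct reservoirs for minor-closed classes of bounded local treewidth, such as planar graphs.

The difficulty is that spread colours can have very different frequencies. A counting argument reaches only the most frequent ones, and these may form a rigid structure that FO-equivalence alone cannot shrink. We therefore proceed in rounds. A reservoir for frequent colours lets us cut their edges. Cutting lets us shrink the graph, after which further colours become frequent.

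Fix finite $n,L,\ell,c$ with $n\ge1$, $\ell\ge2^{n+1}$, and $c>n$. Put $\rho=L+\ell+1$. A set is *scattered* if its nodes have pairwise distance above $2\rho+2$. Given weights in $\mathbb Z^k$ on the labels, a graph is *balanced* if its node weights sum to zero.

The following two lemmas, proved in the appendix, provide the shrinking and the counting.

**Lemma 8.** *Fix a minor-closed class $\mathcal D$ of bounded local treewidth, a weighted alphabet, and $m,d\in\mathbb N$. There is a constant $C$ with the following property. Let $\Gamma\in\mathcal D$ be balanced, and let $X$ be a non-empty set such that every node in a non-tree component is within distance $d$ of $X$. Then some balanced $\Gamma'\in\mathcal D$ with at most $C|X|$ nodes satisfies $\Gamma'\equiv_m\Gamma$ over $X$.*

**Lemma 9.** *Let $\Gamma$ be a balanced limit graph of a proper minor-closed class. Let $W$ be an infinite internal scattered set with $|\Gamma|\le C|W|$ for some finite $C$. Then there are a finite set $Q$ of nodes of infinite degree and a balanced patch $Z$ over $Q$ such that:*

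- *$Z$ contains the $(\rho,c+1)$-colour that some node of $W$ has in $\Gamma$;*
- *there is a chain $\Gamma\sim_L\Gamma'\equiv_n\Gamma''\sim_L\Gamma+\infty Z$ over $Q$. Its graphs are balanced, and all their $(\rho,c+1)$-colours over $Q$ occur in $\Gamma/Q$.*

**Theorem 10.** *Let $\mathcal D$ be minor-closed, of bounded local treewidth, and closed under adding pendant nodes. Let $G$ be a limit graph of $\mathcal D$, and $T$ a set of $(\ell,c)$-colours, each occurring on an infinite internal scattered set. Then some $H\approx_{n,L}G$ has a reservoir $(P,Y)$ in which $Y$ contains all colours of $T$.*

*Proof.* We first explain how edges are cut and restored.

*Cut graphs.* Let $Y$ be a patch over a finite set $P$, of girth above $4\rho$. A *connector* for a pair $(\sigma,\sigma')$ of colours is a patch over $P$ such that:

- it has girth above $4\rho$, and all its colours occur in $Y$;
- it has a distinguished edge whose ends have colours $\sigma,\sigma'$;
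- no node within distance $\rho$ of these ends is attached to $P$.

A *cut graph* may contain *stubs*. These are nodes of degree one outside $P$, labelled $(\sigma,\sigma',+)$ or $(\sigma,\sigma',-)$. Their weights are plus or minus the unit vector indexed by $(\sigma,\sigma')$. Other nodes have weight zero.

To *complete* a balanced cut graph, pair up opposite stubs. For each pair, take a fresh connector and delete its distinguished edge. Identify its $\sigma'$-end with the positive stub and its $\sigma$-end with the negative stub, keeping the labels of the ends. In limit graphs, these choices are internal. A *standard* completion uses one fixed finite connector for each pair of colours. Let $H(\Gamma)$ be a standard completion of $\Gamma$ together with $\infty Y$.

We need two observations. Both remain valid after enlarging $P$ by finitely many non-stubs.

**(O1)** *If balanced cut graphs are $\equiv_n$-equivalent over $P$, then so are any completions of them, after adding $\infty Y$.*

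Apply Lemma 4, with $K$ the $2^n$-neighbourhood of $\Gamma/P$ in the completion. The $2^n$-neighbourhood of $K$ consists of $\Gamma/P$ with a tree of depth $2^{n+1}$ substituted for each stub. By Lemma 2(b), the stub's label determines that tree's $\equiv_n$-class. Composing strategies gives the first hypothesis of Lemma 4. Nodes outside $K$ have tree balls and the $n$-types of nodes of $Y$, which gives the second.

**(O2)** *For $j\le\rho$ and any cap, the depth-$j$ colour of a node in $\Gamma/P$ determines its depth-$j$ colour over $P$ in a standard completion. Standard completions of balanced cut graphs that are $\sim_L$-equivalent over $P$ are $\sim_L$-equivalent over $P$.*

Use induction on $j$, proving also that the colour of a connector node within distance $j$ of a stub is determined by its position and by the colour of the stub. The two ends are too far apart to interact, and the other connector nodes keep their colours. Counting nodes gives the second assertion.

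*The invariant.* We maintain $P$, $Y$, the fixed connectors, and a balanced cut limit graph $\Gamma$ of $\mathcal D$ such that:

- $H(\Gamma)\approx_{n,L}G$;
- each colour of $T$ missing from $Y$ is the colour in $H(\Gamma)/P$ of an infinite internal set of non-stubs, scattered in $\Gamma$. We call these nodes its *witnesses*.

Initially $\Gamma=G$, and $P$ and $Y$ are empty. Call a profile *anonymous* if it mentions no node of $P$. There are finitely many anonymous profiles, independently of $P$. Assuming that some $\tau\in T$ is missing from $Y$, we add a new anonymous profile to $Y$ and restore the invariant. The process therefore terminates, and then proves the theorem.

*Step 1: cutting.* Classify the non-stubs of $\Gamma$ as follows.

- A node is *near* if it is within distance $\rho+1$ of $P$ in $\Gamma$.
- It is *covered* if it is not near, and all nodes within distance $L$ of it in $H(\Gamma)/P$ have profiles occurring in $Y$.
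- Otherwise it is *open*.

By the last condition on connectors, all profiles within distance $L$ of a covered or open node are anonymous.

Let $uv$ be an edge between covered nodes of colours $\sigma,\sigma'$. Apply Lemma 3 to the union of their $L$-balls in $H(\Gamma)/P$, and take a cover of girth above $4\rho$. With a lift $u'v'$ of $uv$ distinguished, this is a connector. Indeed, the profiles in the two balls are anonymous, so no node within distance $L+\ell+1$ of the ends is attached to $P$. Moreover, $u',v'$ have the same $(L,\infty)$-colours as $u,v$.

Add such a connector for every edge between covered nodes. This preserves $\equiv_n$, by Lemmas 2(b) and 4(b). Then replace each pair $uv,u'v'$ by $uv',u'v$. This preserves $\sim_L$, by Lemma 2(a).

Apart from $\infty Y$, the result is a completion of the graph $\Gamma_1$ obtained by replacing each such edge with a positive stub at $u$ and a negative stub at $v$. This is a balanced cut limit graph of $\mathcal D$. For each new pair of colours, fix a finite connector from one of the factors. By (O1), $H(\Gamma_1)\approx_{n,L}G$.

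By Lemma 2(a), all old nodes keep their colours and profiles in $H(\Gamma_1)/P$. An open node still has a node with an anonymous profile missing from $Y$ within distance $L$. This is because a shortest path to such a node contains no covered node, so it was not cut.

*Step 2: shrinking.* All but finitely many witnesses of $\tau$ are open. Extend these to a maximal internal set $W$ of open nodes that is scattered in $\Gamma_1$.

Every open node is within distance $2\rho+2$ of $W$. Every near node is still within distance $\rho+1$ of $P$. A component with no open or near node is a star. In any other component, every node is within distance two of an open or near node. So all nodes of non-tree components are within distance $2\rho+4$ of $W\cup P$.

Let $X$ consist of $W$, $P$, and, for each other missing colour, an infinite internal set of at most $|W|$ witnesses. Apply Lemma 8 with $m\ge n$ large enough to preserve $(\rho,c+1)$-colours over $P$, distances up to $2\rho+2$, and the degrees of stubs. We obtain a balanced cut limit graph $\Gamma_2$ of $\mathcal D$ with $O(|W|)$ nodes. By (O1), $H(\Gamma_2)\approx_{n,L}G$. By (O2), the retained witnesses keep their colours.

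*Step 3: enlarging the reservoir.* Apply Lemma 9 to $\Gamma_2/P$ and $W$, obtaining $Q$ and $Z$. The set $Q$ contains no stubs. The condition on colours ensures that $Z$ and all graphs in the chain are cut graphs. Let $Y'$ be a standard completion of $Z$. Completing the chain and using (O1) and (O2) gives
$$H(\Gamma_2)\ \approx_{n,L}\ H(\Gamma_2)+\infty Y'.$$

Some node of $Z$ has the $(\rho,c+1)$-colour of a node of $W$. By (O2), this colour determines which profiles occur within distance $L$ in a standard completion. Hence $Y'$ contains an anonymous profile missing from $Y$.

Exchange the copies of $Y'$ for covers $\widehat Y'$ of girth above $4\rho$, and continue with $\Gamma_2$, $P\cup Q$, and $Y\sqcup\widehat Y'$. The old connectors remain connectors. Each node of $Q$ is within distance $\rho+1$ of at most one node of a scattered set, so only finitely many witnesses are lost. The invariant is restored. ∎

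## 5 Logical Expressiveness Over Minor-Closed Classes

In this section we pass to arbitrary excluded minors. We use the following form of the graph structure theorem (Grohe 2003). Recall that the *torso* of a bag in a tree decomposition is its induced graph with every adhesion set made a clique.

> For every proper minor-closed class there are $a\in\mathbb N$ and a minor-closed class $\mathcal L$ of bounded local treewidth such that each graph in the class has a tree decomposition in which every torso belongs to $\mathcal L$ after deleting at most $a$ nodes.

We call the deleted nodes *apices*. Adhesion sets have bounded size, since they are cliques in torsos.

**Theorem 11.** *Every proper minor-closed class has $L$-reservoirs for every finite $L$.*

*Proof.* Let $G$ be a limit graph of the class. Every spread colour has a spread refinement, so we may increase $n,\ell,c$ to meet the conventions of Section 4. Let $T$ be the finite set of spread colours. For $\tau\in T$, choose an infinite internal set $W_\tau$ of nodes of colour $\tau$ in distinct components.

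Take an internal decomposition as above. For each chosen node, put a token on a tree vertex whose bag contains it. A finite tree with sufficiently many tokens has one of the following:

- many tokens and a vertex whose removal leaves at most one of them in each component;
- many tokens and a path on which their nearest vertices are distinct.

We can thus shrink each $W_\tau$ to an infinite internal set whose tokens span a subtree of a simple shape. Apart from at most one vertex, its *centre*, every vertex has degree at most three in this subtree and carries at most one of these tokens.

Let $T_0$ be the smallest subtree containing all these subtrees. Its vertices other than centres have bounded degree in $T_0$. Split the decomposition tree at all edges of $T_0$ and all edges incident with centres. Each resulting part is either a single centre, or has boundedly many tokens and incident split edges.

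For a part of the second sort, consider the graph induced by its bags. Declare its token nodes and the adhesion sets of its split edges to be its boundary. This boundary has bounded size, so we can replace the graph by a bounded-size graph that is $\equiv_m$-equivalent over the boundary. Doing so everywhere gives $G_1\equiv_mG$ over $\bigcup_\tau W_\tau$. For sufficiently large $m\ge n$, each $W_\tau$ keeps its colour and remains scattered.

Let $A$ be the finite set of apices of the centres. Let $\mathcal D$ consist of the graphs with a tree decomposition whose torsos belong to $\mathcal L$ or have at most $b$ nodes. For a large enough $b\ge2$, $G_1/A$ is a limit graph of $\mathcal D$.

This class is minor-closed and closed under adding pendant nodes. It also has bounded local treewidth. Indeed, a $d$-ball belongs to $\mathcal D$, and the torsos in its decomposition have diameter at most $2d$. They therefore have bounded treewidth, and so does the ball.

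All but finitely many nodes of each $W_\tau$ have colour $\tau$ in $G_1/A$. Apply Theorem 10 to this graph and put $A$ back. ∎

Some minor must be excluded, as a variant of the linear orders of Hauke and Wałęga shows.

**Proposition 12.** *Some FO classifier expressible by an ACR-GNN is not equivalent to any $RC^2$ formula over all graphs.*

*Proof.* Let $\varphi$ state that the graph is bipartite with labelled sides $A,B$, and that the neighbourhoods of the $A$-nodes form a chain under inclusion. Such a bipartite graph is determined by its degrees (Ryser 1957), so $\varphi$ is $1$-invariant.

Consider an $RC^2$ formula with rarity parameters at most $j$, whose $C^2$ parts have depth at most $\ell$ and count up to $c$. On graphs without $j$-rare nodes it reduces to a $C^2$ formula with these bounds. Hauke and Wałęga show that the truth of such a formula is determined by $\ell$ rounds of their algorithm $\mathrm{WL}_c$, which records $c$-capped multisets over both neighbours and non-neighbours.

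Take sets $A_1,\dots,A_N,B_1,\dots,B_N$, each of size $j+c+2$. Join $A_s$ completely to $B_t$ when $s<t$. This graph satisfies $\varphi$. For large $N$, there are indices $s_1<s_2<s_3<s_4$ whose $A$-sets share a $\mathrm{WL}_c$ label after $\ell$ rounds, as do their $B$-sets.

Delete a perfect matching between $A_{s_2}$ and $B_{s_3}$. This falsifies $\varphi$. Each affected node has, before and after, at least $c$ neighbours and $c$ non-neighbours with its former partner's label. So the labels in the first $\ell$ rounds are unchanged. Neither graph has $j$-rare nodes, because all automorphism orbits have more than $j$ elements. The formula therefore does not define $\varphi$. ∎

Theorems 7 and 11 and Proposition 12 give our main result.

**Corollary 13.** *Let $\mathcal C$ be minor-closed. Every FO classifier expressible by an ACR-GNN on all finite undirected graphs is equivalent over $\mathcal C$ to an $RC^2$ formula if and only if $\mathcal C$ is proper.*

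In particular, for each such classifier and each proper $\mathcal C$ there is $j$ such that one $C^2$ formula computes it on all graphs of $\mathcal C$ without $j$-rare nodes.

## 6 Impact on the Expressiveness of Infinitary Logics

Hauke and Wałęga also ask which FO properties are expressible in infinitary $C^2$. In this section we show that the boundary then moves from excluded minors to bounded treewidth.

**Theorem 14.** *Every class of bounded treewidth has $\infty$-reservoirs.*

*Proof.* Let $G$ be a limit of graphs of treewidth at most $w$, and fix $n,\ell,c$. For a spread colour $\tau$, choose an infinite internal set $W$ of nodes of colour $\tau$ in distinct components.

Take an internal rooted binary tree decomposition of width $w$. Descend from the root, always choosing the child whose subtree contains more nodes of $W$. Each step reduces their number from $s$ to at least $(s-w-1)/2$, so the number drops infinitely often. We obtain internal separations $(A_i,B_i)$, $i\in\mathbb N$, of order at most $w+1$, with $A_i$ increasing and $B_i$ decreasing. Each *segment* $B_i\cap A_{i+1}$ contains a new node of $W$.

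By the sunflower lemma, pass to a subsequence whose separators have equal size and a common pairwise intersection $P$. In $G/P$ the separators are disjoint, as are non-consecutive segments. Enumerate each separator.

Put $r=\max(2^n,\ell)$ and choose $m$ large. By Ramsey's theorem, we may assume that all segments of $G/P$, with their two separators as constants, are $\equiv_m$-equivalent. Segments are internal, so some finite graph $F$ is equivalent to them. Form $Y$ by gluing $2r+5$ copies of $F$ cyclically along the separators.

The $r$-ball of a node lies within the $2r+3$ consecutive segments centred on its own, and likewise in $Y$. These two strings of segments are $\equiv_m$-equivalent, with the middle segment marked. For large $m$, the graph $Y$ thus has exactly the $n$-types and colours found in any sufficiently late segment of $G/P$.

These types are spread, since distant segments are far apart. They are accompanied by the colour $\tau$, since only finitely many nodes of $W$ share a component with a node of $P$.

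Take the union of the sets $P$ and the disjoint union of the patches $Y$ over all spread colours. Lemma 4(b) gives $G\equiv_nG+\infty Y$. ∎

For the converse we use finite pieces of Böröczky's binary tiling of the hyperbolic plane.

**Theorem 15.** *Some $\infty$-invariant FO classifier is equivalent neither to an $RC^2$ formula nor to an ACR-GNN, even over planar graphs of degree at most five.*

*Proof.* Let $T_k$ consist of the binary strings of length at most $k$. It has the two child relations and the relation $S$ of lexicographic succession among strings of equal length. Among finite structures, the $T_k$ are defined by these FO conditions:

1. All three relations are partial injections. The child relations have equal domains and disjoint ranges. Exactly one element, the root, is not a child.
2. If $S(x,y)$, then $x$ has children exactly when $y$ does.
3. $S(u,v)$ holds exactly when $u,v$ are the $0$-child and $1$-child of one element, or are the $1$-child of $x$ and the $0$-child of $y$ for some pair $S(x,y)$.

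To see this, call the components of $S$ *rows*. The children of a row, if any, form a row of twice its size. Every row except the root's arises in this way. By induction on size, every row descends from the root.

Add an arbitrary binary relation $F$. Encode each pair of each relation by a path of length three, whose inner labels record the relation and direction. Let $\varphi$ state that the graph encodes some $(T_k,F)$ in which $F$ contains a pair of siblings.

WL eventually distinguishes all nodes of such a graph. Strings are distinguished by their paths to the root, and inner nodes by their labels and endpoints. Any $\sim_\infty$-equivalent graph is thus isomorphic to it, so $\varphi$ is $\infty$-invariant.

Fix $j$ and $\ell$, and choose $R$ much larger than $2^j+\ell$. For large $k$, there are $2j+2$ pairs $(p_i,q_i)$ of sibling leaves, listed from left to right, that are far apart and have isomorphic $R$-neighbourhoods. Compare
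$$F=\{(p_i,q_i)\}_i\qquad\text{and}\qquad F'=\{(p_{2i-1},q_{2i}),\ (p_{2i},q_{2i-1})\}_i.$$
Both encodings are planar, since the added paths can be drawn below the leaves without crossings. Both have degree at most five. Only the first satisfies $\varphi$.

In either graph, a node within distance $R/2$ of an added path shares its $2^j$-ball, up to isomorphism, with at least $j$ other nodes. Balls avoiding the added nodes are the same in both graphs. Hence the graphs have the same $i$-rare nodes for all $i\le j$, and these are far from the added paths.

Label the rare nodes individually. The graphs differ by exchanging endpoints of equal $(\ell,\infty)$-colour between the middle edges of added paths. By Lemma 2(a), all these colours are unchanged. Since $j$ and $\ell$ were arbitrary, no $RC^2$ formula or ACR-GNN separates all such pairs. ∎

A minor-closed class of unbounded treewidth contains all planar graphs (Robertson and Seymour 1986). Theorems 7, 14, and 15 thus give the following.

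**Corollary 16.** *Let $\mathcal C$ be minor-closed. Every FO classifier expressible in infinitary $C^2$ on all finite undirected graphs is equivalent over $\mathcal C$ to an $RC^2$ formula if and only if $\mathcal C$ has bounded treewidth. The same holds with recurrent ACR-GNNs in place of infinitary $C^2$.*

## 7 Conclusions

The correspondence proposed by Barceló et al. holds, up to naming boundedly many nodes, over every proper minor-closed class. For recurrent networks and infinitary $C^2$, it holds in this sense exactly over the minor-closed classes of bounded treewidth. Planar graphs separate the two settings.

Our use of compactness gives no explicit bound on the number of named nodes. Finding such a bound, and extending Corollary 13 to excluded topological minors, remain open.

## Technical Appendix

### A Proofs for Section 3

**Proof of Lemma 2.** For (a), induction on $i\le\ell$ shows that $\chi_c^i(v)$ is the depth-$i$ truncation of $f(v)$.

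For (b), prove both assertions by induction on $\rho$. Removing one neighbour of known colour from a multiset capped at $c>n$ leaves its multiplicities determined up to $n$. By induction, the classes of the child subtrees are therefore determined, with multiplicities up to $n$. Duplicator matches a fresh equivalent subtree whenever Spoiler enters a new one.

For (c), the fundamental group of a connected multigraph is free, hence residually finite. A finite-index normal subgroup avoiding the finitely many conjugacy classes of short reduced cycles gives the cover. For several components, take multiples to equalise the degrees of the covers. Colours are preserved by (a). ∎

**Proof of Lemma 3.** For each $u\in U$, take a copy of $Y$ and identify $u$ with a node of the same profile. Let $f$ record the original colours of all nodes in the copies.

If the numbers of $\sigma$-neighbours of $u$ in $A$ and in its copy differ, both exceed $c$. We can change the latter by one, in either direction. Add a fresh copy of $Y$, and transfer an edge to a $\sigma$-node between $u$ and its counterpart in that copy. The counterpart retains at least $c$ such neighbours. Repeating this gives disjoint graphs $Y_u$ in which each $u$ has exactly the required counts.

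For every edge $uv$ of $A[U]$, choose unused edges $uv_0$ in $Y_u$ and $vu_0$ in $Y_v$, with $f(v_0)=f(v)$ and $f(u_0)=f(u)$. Replace them by $uv$ and $u_0v_0$. The graph remains simple, since there is at most one exchange between any two of the $Y_u$. All counts are preserved, so Lemma 2(a) shows that $f$ gives the true colours. ∎

**Proof of Lemma 4.** Put $d_i=2^{n-i}$. Duplicator groups the pebbles into clusters and plays a separate game for each. One cluster initially consists of $K,K'$ and uses the game on their neighbourhoods. Every other cluster uses the game on the balls of its first pebbles.

After round $i$, she ensures in both graphs that different clusters have distance above $d_i$, and that each pebble is within distance $2^n-d_i$ of its cluster's initial set.

Suppose Spoiler's move in round $i$ is within distance $d_i$ of a cluster. This cluster is unique, and Duplicator answers in its game. With $n-i$ rounds remaining, distances at most $d_i$ between pebbles are preserved. Distances to $K,K'$ are preserved by the labels. So her answer is also within distance $d_i$ of the cluster, and the invariant follows from $d_{i-1}=2d_i$.

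Otherwise she starts a new cluster. She answers with a node of the same $n$-type in an unpebbled component disjoint from $K,K'$. After $n$ rounds the clusters are non-adjacent, so she wins.

For (a), take $u,u'$ as the first round. For (b), let $K=K'$ be the union of the finitely many components containing an $n$-type that is not spread. ∎

**Proof of Lemma 6.** By Gaifman's (1982) theorem, the truth of any formula $\theta(x)$ within $G$ depends only on the $j$-type of $x$, for large $j$. Hence $M$ is the set of algebraic elements, that is, of members of finite definable sets.

Neumann's lemma (Hodges 1993) and saturation imply that a finite tuple outside $M$ has infinitely many pairwise disjoint realisations of its complete type over any finite subset of $M$. If $C$ had $h$ neighbours in $M$, some finite connected subset of $C$ would have them all. Its disjoint copies would give a $K_{h,h}$ minor. So $B$ is finite, and $C$ is a component of $G/B$.

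Suppose that the colour $\tau$ of $u\in C$ is not spread in $G/B$. Then $\tau$ occurs in finitely many components. By saturation, the $\tau$-nodes in each have pairwise distance at most some $d$. Let $X$ be the $d$-neighbourhood of all $\tau$-nodes in $G/B$. It is definable over $B$, and every node of $X\cap C$ is joined to $u$ within $X$ by a path of length at most $2d$.

Every finite connected subgraph $F$ of $X\cap C$ has a disjoint copy in $X\cap C$. Indeed, two of the infinitely many disjoint realisations of its type lie in one component, and so within distance $3d$ of each other. Having such a nearby copy in $X$ is a first-order property, so $F$ has one too.

Put $F_1=\{u\}$. Form $F_{k+1}$ from $F_k$, a disjoint copy of it, and paths of length at most $2d$ joining all their nodes to $u$. In an ordered graph, say that $x$ *weakly reaches* $z$ if $z$ is the least node on some path from $x$ to $z$ of length at most $4d$.

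In any order of $F_{k+1}$, every node weakly reaches the least node, and that node misses one copy of $F_k$. By induction, in any order of $F_k$ some node weakly reaches $k$ nodes. But the graphs of a proper minor-closed class have orders in which this number is bounded in terms of $d$ (Zhu 2009), a contradiction. ∎

### B Proofs for Section 4

**Proof of Lemma 8.** We use three published results. All implicit constants depend only on the fixed data.

1. An apex-minor-free graph with a distance-$d$ dominating set of size $s$ has $O(s)$ nodes whose deletion leaves bounded treewidth (Fomin et al. 2020).
2. In a minor-free graph, such a deletion set extends to a set $X_1$ of $O(s)$ nodes such that the remaining nodes split into $O(s)$ parts. Each part has bounded treewidth and boundedly many outside neighbours, all in $X_1$ (Kim et al. 2016).
3. The vectors of label counts of the graphs of bounded treewidth satisfying a monadic second-order (MSO) sentence form a semilinear set (Courcelle and Engelfriet 2012).

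Apply the first result to the non-tree components, add $X$ to the deletion set, and apply the second. We obtain $X_1\supseteq X$ and $O(|X|)$ parts. Regard the neighbours of each part as its boundary.

The class $\mathcal D$ has finitely many minimal excluded minors (Robertson and Seymour 2004), so it is MSO-definable. Choose $m'\ge m$ at least the depth of its definition. Replacing parts by others with the same MSO theory of depth $m'$ over their boundaries preserves membership in $\mathcal D$ and $\equiv_m$ over $X$.

There are finitely many such theories. By the third result, the label counts of each part are a base vector plus a sum of period vectors, all drawn from a fixed finite set. Omitting any of these periods gives the counts of an equivalent part.

Let $x$ record how often each period is used in total, and let the columns of $A$ be the weights of the periods. Balance gives $Ax=b$, where $-b$ is the total weight of $X_1$ and the base vectors. Thus $\|b\|_1=O(|X|)$.

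Split $b$ into its positive and negative parts $b^+,b^-$. Then $(x,b^+,b^-)$ is a non-negative integer solution of $Ax-y+z=0$. It is a sum of minimal non-zero solutions, of which there are finitely many by Dickson's lemma. Discard the summands with $y=z=0$. At most $\|b\|_1$ summands remain, giving $x'\le x$ with $Ax'=b$ and $\|x'\|_1=O(|X|)$.

Retain only these periods and replace the parts accordingly. The resulting graph is balanced and has $O(|X|)$ nodes. ∎

**Proof of Lemma 9.** Let $\mu$ be the Loeb measure on $\Gamma$, the countably additive extension of normalised counting measure (see Elek and Szegedy 2012). Let $X_D$ be the set of nodes of degree above $D$. The average degree is bounded, so $\mu(X_D)=O(1/D)$. The nodes of infinite degree, called *hubs*, therefore form a null set.

For a non-hub $v$, let $C(v)$ be its component after deleting the hubs. Its *$R$-pattern* is the isomorphism type of its finite $R$-ball in $C(v)$, with $v$ distinguished and with labels recording the actual adjacent hubs. Call $v$ *typical* if, for every $R$, infinitely many nodes have its $R$-pattern.

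*Almost every node is typical.* Fix $R,d,m$. Let $E$ consist of the non-hubs $v$ whose $(R+1)$-ball in $C(v)$ contains only nodes of degree at most $d$ in $\Gamma$, and whose $R$-pattern occurs at most $m$ times.

For finite $D>d$, let $E_D$ be the internal set of nodes whose $R$-ball in $\Gamma-X_D$ contains only nodes of degree at most $d$, and whose pattern relative to $X_D$ occurs at most $m$ times. Then $E\subseteq E_D$.

A constant fraction of $E_D$ has pairwise disjoint balls. Contract each of these balls to a node. In a $K_h$-minor-free graph, the nodes outside a set $X$ have $O(|X|+1)$ distinct neighbourhoods in $X$ (Gajarský et al. 2017). Each neighbourhood in $X_D$ accounts for boundedly many patterns. Hence $|E_D|=O(|X_D|+1)$, with a constant independent of $D$. So $E$ is null, and a countable union over $R,d,m$ proves the claim.

Let $v$ be typical. Then all nodes of $C(v)$ are typical. By local finiteness, every ball of $C(v)$ has infinitely many disjoint copies attached to the same hubs. As $K_{h,h}$ is excluded, the set $B(v)$ of hubs adjacent to $C(v)$ has fewer than $h$ elements. Using ever larger patterns and saturation, we obtain:

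$(*)$ Every pointed ball of $C(v)$ occurs in infinitely many components of $\Gamma/B(v)$, and hence of $\Gamma/Q$ for every finite $Q\supseteq B(v)$.

*Balance equations.* Fix an internal linear order of the nodes. Let $\alpha(v)$ be the $(\rho,c+1)$-colour of $v$ in $\Gamma/B(v)$, with the elements of $B(v)$ renamed $1,2,\dots$ in order. Let $\kappa(v)$ be the set of values of $\alpha$ on $C(v)$. Then $f(v)=(\kappa(v),\alpha(v))$ takes finitely many values.

The *star* of $v$ is $f(v)$ together with the uncapped multiset of values of $f$ on its non-hub neighbours. There are countably many stars. Each defines a measurable set, being given by a countable Boolean combination of internal conditions. Let $\mathcal S$ be the set of stars $s$ of positive measure $p_s$.

Associate an integer vector $a_s$ with each star. Its first coordinates are the weight of the centre. For each pair $x\ne y$ of values of $f$, it has one further coordinate. This is the number of $y$-neighbours if the centre has value $x$, minus the number of $x$-neighbours if the centre has value $y$, and zero otherwise. We claim that
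$$\sum_{s\in\mathcal S}p_sa_s=0.$$

The sum converges absolutely, since the average degree is bounded. The weight coordinates vanish because $\Gamma$ is balanced. The others vanish by counting edges from both ends. This double counting is valid because the edges between nodes outside $X_D$ split into finitely many internal matchings, each preserving $\mu$, and we may let $D$ tend to infinity.

The convex cone generated by the $a_s$ equals their linear span. Otherwise some linear functional would be non-negative on all $a_s$ and positive on one, contradicting the equation. So for each $s_0\in\mathcal S$, the vector $-a_{s_0}$ is a finite non-negative combination of the $a_s$. Its coefficients can be chosen rational. Thus some finite multiset of stars containing $s_0$ has vector sum zero.

*The patch.* We have $\mu(W)>0$, and the $(\rho+1)$-balls around $W$ are disjoint. At most $|X_D|$ of these balls meet $X_D$, so almost all contain no hub. Choose a typical $w\in W$ with such a ball whose star $s_0$ belongs to $\mathcal S$.

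Double the multiset obtained for $s_0$, match its half-edges according to the values of $f$ at their ends, and take a simple cover. The resulting graph is balanced, and $\kappa$ is constant on each component.

For each value $\kappa$ used, choose one typical component of $\Gamma$ with this value. Replace the names $1,2,\dots$ by that component's hubs. This gives a patch $Z$ over the finite union $Q$ of these sets of hubs. By Lemma 2(a), every $(\rho,c+1)$-colour of $Z$ occurs in a chosen component, and one of them is the colour of $w$ in $\Gamma$.

*Adding the patch.* By $(*)$, each colour of $Z$ occurs in $\Gamma/Q$ on an infinite internal family of nodes with isomorphic finite $(2^n+1+\rho)$-balls. Choose these families so that all their nodes lie in different components.

For each family, let $F$ be the common $(2^n+1)$-ball, and $\widehat F$ an $a$-fold cover of large girth. Divide the family into groups of $a$, ignoring a remainder. In each group, replace the edges of the $a$ copies of $F$ by those of $\widehat F$. Call the result $\Gamma'$.

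Corresponding nodes of the copies have isomorphic $\rho$-balls. By Lemma 2(a), all $(\rho,\infty)$-colours over $Q$ are unchanged, so $\Gamma\sim_L\Gamma'$ over $Q$. The chosen nodes now have trees as their $2^n$-balls. By Lemma 2(b), every $n$-type of a large-girth cover $\widehat Z$ is spread in $\Gamma'/Q$. Lemmas 4(b) and 2(c) give, over $Q$,
$$\Gamma\ \sim_L\ \Gamma'\ \equiv_n\ \Gamma'+\infty\widehat Z\ \sim_L\ \Gamma+\infty Z.$$
Every graph in this chain is balanced, and its $(\rho,c+1)$-colours over $Q$ occur in $\Gamma/Q$. ∎
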